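# Approximation Exponents for the Relative Frequency of Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its functional dependencies (FDs) can be repaired in many ways, and the relative frequency of a query is the fraction of repairs that entail it. Calautti, Livshits, Pieris and Schneider gave a fully polynomial-time randomized approximation scheme (FPRAS) for this number when the FDs have a left-hand side chain. We ask how well it can be approximated in all other cases, and answer the question for every fixed set of FDs and every fixed self-join-free Boolean conjunctive query. The answer is an explicit exponent $\gamma$. If $\gamma=0$, there is an FPRAS. If $0<\gamma<\infty$, a randomized polynomial-time algorithm achieves ratio $O(n^\gamma)$ on databases with $n$ facts, and none achieves $n^{\gamma-\epsilon}$. If $\gamma=\infty$, none achieves $2^{n^{1-\epsilon}}$. Both lower bounds hold for every $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exponent can be fractional. One of our algorithms rests on a comparison between random maximal matchings and the monomer-dimer model. We also extend the FP/♯P-hard dichotomy for the exact relative frequency of self-join-free queries to arbitrary FDs.

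## 1 Introduction

Data collected from several sources often violates the integrity constraints of its schema. When there is no basis for deciding which facts are wrong, queries have to be answered with the conflicts still in place.

### 1.1 Database Repairs and Relative Frequency

Arenas, Bertossi and Chomicki [1] proposed to evaluate a query over all *repairs* of the database. For functional dependencies (FDs), these are its maximal consistent subsets. The *relative frequency* of a query is the fraction of repairs in which it is true.

**Example 1.** The relation $\mathit{Sits}(\mathrm{employee},\mathrm{desk})$ comes with two FDs, stating that each attribute determines the other. Consider the facts
$$f_1=(\mathtt{Ann},1),\quad f_2=(\mathtt{Ann},2),\quad f_3=(\mathtt{Bob},2),\quad f_4=(\mathtt{Bob},3).$$
The repairs are $\{f_1,f_3\}$, $\{f_1,f_4\}$ and $\{f_2,f_4\}$. The queries "somebody has a desk", "desk 2 is occupied" and "Ann sits at desk 2" have relative frequencies $1$, $2/3$ and $1/3$. ∎

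### 1.2 Computing the Relative Frequency

Let $\mathsf{RelFreq}(\Sigma,Q)$ be the problem of computing this number for a fixed set $\Sigma$ of FDs and a fixed conjunctive query (CQ) $Q$. The known results revolve around FDs with a left-hand side (LHS) chain.

- Livshits, Kimelfeld and Wijsen [11] showed that counting repairs is in FP if $\Sigma$ has an LHS chain, and is ♯P-complete otherwise.
- For FDs with an LHS chain, Calautti, Livshits, Pieris and Schneider [3] proved an FP/♯P-hard dichotomy for self-join-free CQs (SJFCQs), extending the one for primary keys [12]. For the same FDs, they gave an FPRAS for all CQs.
- Without an LHS chain, [3] exhibits one pair $(\Sigma,Q)$ whose relative frequency has no FPRAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The case of several keys, as in Example 1, is singled out as difficult in [4].

### 1.3 Main Research Questions

For a self-reducible counting problem, any polynomial approximation ratio can be improved to an FPRAS [14]. This is why approximability is usually treated as a yes-or-no question. The relative frequency, however, is a quotient of two counts, and their hard parts might partly cancel.

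***Research Question 1:*** *Given $\Sigma$ and an SJFCQ $Q$, what is the best ratio within which the relative frequency can be approximated in polynomial time?*

The first query of Example 1 shows that the hard parts can also cancel completely.

***Research Question 2:*** *For arbitrary FDs and SJFCQs, when can the relative frequency be computed exactly in polynomial time?*

### 1.4 Summary of Contributions

- Concerning Question 1, we assign an exponent $\gamma$ to every set of FDs and SJFCQ (Theorem 2). If $\gamma=0$, there is an FPRAS. Otherwise, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio on $n$ facts is $n^\gamma$ for finite $\gamma$ and $2^n$ for $\gamma=\infty$, in both cases up to an arbitrarily small change in the power of $n$. The three queries of Example 1 have exponents $0$, $1/2$ and $1$.
- Concerning Question 2, the problem is ♯P-hard whenever $\gamma>0$. When $\gamma=0$, it coincides with a problem classified in [3]. This gives a dichotomy for all FDs and SJFCQs (Theorem 4).

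Our algorithms replace the uniform repair, which we cannot sample, by a distribution that we can. For two keys, we drop the maximality of repairs and instead reward each retained fact by a factor $\sqrt n$ (Theorem 3). The lower bounds show that the resulting exponent is optimal.

**Earlier ideas used here.** The union-of-sets estimator is from [9], and was applied to repairs in [3]. The analysis of two keys uses the bipartite graph of an *LHS marriage* [10], the monomer-dimer recursion [6], and the FPRAS for the permanent [7]. The lower bounds use the encoding of maximal matchings from [11], and bipartite gadgets with two phases in the tradition of [5, 15]. Our windmills generalize the example of an exponentially small frequency in [3].

**Roadmap.** Sections 2 and 3 fix the notation and the problems. Section 4 defines the exponent. Section 5 answers Question 1, Section 6 answers Question 2, and Section 7 concludes. Three routine proofs are in the appendix.

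## 2 Preliminaries

**Databases and Functional Dependencies.** A database $D$ is a finite set of facts, and $D_R$ is its set of $R$-facts. For a set $\Sigma$ of FDs, $\Sigma_R$ is the set of those over $R$. We write $S^+$ for the closure under $\Sigma_R$ of a set $S$ of attributes of $R$. We call $S$ *closed* if $S^+=S$, and *open* otherwise.

Two $R$-facts *conflict*, i.e., jointly violate $\Sigma$, exactly when the set of attributes on which they agree is open. A *clique* is a set of pairwise conflicting facts. An *$S$-block* is a maximal set of $R$-facts of $D$ that agree on $S$.

The set $\Sigma_R$ has an *LHS chain* if it is equivalent to a set of FDs whose left-hand sides are totally ordered by inclusion. The set $\Sigma$ has one if every $\Sigma_R$ does. We write $\Sigma_R-T$ for the result of deleting the attributes of $T$ from both sides of every FD. Facts that agree on $T$ conflict under $\Sigma_R$ iff they conflict under $\Sigma_R-T$.

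**Conjunctive Queries.** All queries are Boolean and may contain constants. An SJFCQ is a set $Q$ of atoms with distinct relation names. A database *entails* $Q$ if there is a homomorphism from $Q$ to it.

**Database Repairs.** A *repair* of $D$ is a maximal subset without conflicts. Let $Z(D)$ be the number of repairs, so that $Z(\emptyset)=1$. Let $\mathsf{cf}(f)$ be the set of facts that conflict with $f$, and let $\mathsf{cf}[f]=\mathsf{cf}(f)\cup\{f\}$.

We use three observations throughout.

- If $D'\subseteq D$, then $Z(D')\le Z(D)$, because distinct repairs of $D'$ extend to distinct repairs of $D$.
- Exactly $Z(D\setminus\mathsf{cf}[f])$ repairs contain $f$.
- A repair of $D$ that avoids a set $B$ is a repair of $D\setminus B$.

For a clique $B$, they give
$$\sum_{g\in B}Z(D\setminus\mathsf{cf}[g])\ \le\ Z(D)\ \le\ Z(D\setminus B)+\sum_{g\in B}Z(D\setminus\mathsf{cf}[g])\ \le\ (1+|B|)\,Z(D\setminus B).\tag{1}$$

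## 3 Problems of Interest

Fix $\Sigma$ and $Q$. We study the following problem.

> PROBLEM: $\mathsf{RelFreq}(\Sigma,Q)$
> INPUT: A database $D$ with $n$ facts
> OUTPUT: The fraction $q$ of the repairs of $D$ that entail $Q$

The problem is *approximable within ratio $r(n)$* if a randomized polynomial-time algorithm outputs a number in $[q,\,r(n)q]$ with probability at least $3/4$. An FPRAS outputs a number in $[(1-\epsilon)q,(1+\epsilon)q]$ with that probability, in time polynomial in the size of $D$ and in $1/\epsilon$. In both cases, taking medians reduces the error probability. We use the following known results.

**Theorem 1 ([3, 11]).** *Let $\Sigma$ have an LHS chain.*

1. *In polynomial time, we can compute $Z(D)$ and sample a uniform repair of $D$.*
2. *For every SJFCQ $Q$, $\mathsf{RelFreq}(\Sigma,Q)$ is in FP or is ♯P-hard. Which case holds is decidable in time polynomial in the size of $\Sigma$ and $Q$.*

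## 4 The Exponent of a Query

**Determinants.** A *determinant* of $R$ is a minimal open set of attributes. Conflicting facts therefore share an $X$-block for some determinant $X$. Every proper subset of a determinant is closed. In particular, the intersection of two distinct determinants is closed.

An attribute $A$ is *relevant* if, for some $S$, exactly one of $S$ and $S\cup\{A\}$ is closed. Let $U$ be the set of relevant attributes of $R$. Whether $S$ is closed depends only on $S\cap U$. Hence all supersets of $U$ are closed, and $X^+\subseteq U$ for every determinant $X$. We call $X$ *full* if $X^+=U$, that is, if it is a key once the irrelevant attributes are ignored.

**Definition 1 (Exponent of a Determinant).** Suppose that $R$ has $k$ determinants, and let $X$ be one of them. Its exponent $\gamma(X)$ is given by the first case that applies.

- (a) $0$, if $\Sigma_R$ has an LHS chain.
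- (b) $1/2$, if $k=2$, both determinants have the same closure $T$, and $\Sigma_R-T$ has an LHS chain.
- (c) $1-1/k$, if all determinants are full and $X\cup Y=U$ for every determinant $Y\ne X$.
- (d) $1$, if $X$ is full.
- (e) $\infty$, otherwise. ∎

**Definition 2 (Exponent of a Query).** Let $R$ occur in an SJFCQ $Q$. An attribute of $R$ is *active* if the $R$-atom holds there a constant, or a variable that occurs more than once in $Q$. A determinant of $R$ is *exposed* if it misses an active attribute. Let $\gamma_R$ be the sum of $\gamma(X)$ over the exposed determinants of $R$, and let $\gamma(\Sigma,Q)=\sum_R\gamma_R$. ∎

**Example 2.** Below, the attributes are $A,B,C,D$ in this order, and $a,b,c,d$ are constants.

| FDs | Query | $\gamma$ |
|---|---|---|
| $A\to B,\ B\to A$ | $R(a,y)$ | $1/2$ |
| $A\to B,\ B\to A,\ AC\to D$ | $R(a,b,c,d)$ | $1$ |
| $AB\to C,\ AC\to B,\ BC\to A$ | $R(a,y,z)$ | $2/3$ |
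| $A\to BC,\ B\to AC,\ C\to AB$ | $R(a,y,z)$ | $2$ |
| $AB\to C,\ C\to B$ | $R(x,y,c)$ | $1$ |
| $AB\to C,\ C\to B$ | $R(a,y,z)$ | $\infty$ |

The next two lemmas are proved in the appendix.

**Lemma 1.** *The exponent $\gamma(\Sigma,Q)$ is computable in time polynomial in the size of $\Sigma$ and $Q$.*

**Lemma 2.**

1. *If $\Sigma_R-T$ has no LHS chain, then there are open sets $V_1,V_2\supseteq T$ with a closed intersection.*
2. *If $\Sigma_R$ has no LHS chain and $X$ is its only determinant, then there are open sets $V_1,V_2\supseteq X^+$ with a closed intersection.*
3. *If a determinant $X$ is not full, then there are a closed set $W$ with $X\subseteq W\subsetneq U$ and an open set $V$ such that $W\cap V$ is closed.*

## 5 Approximating the Relative Frequency

Our main result is the following classification.

**Theorem 2.** *Let $\Sigma$ be a set of FDs, $Q$ an SJFCQ, $\gamma=\gamma(\Sigma,Q)$, and $\epsilon>0$.*

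1. *If $\gamma=0$, then $\mathsf{RelFreq}(\Sigma,Q)$ admits an FPRAS.*
2. *If $0<\gamma<\infty$, then it is approximable within ratio $O(n^\gamma)$. It is not approximable within ratio $n^{\gamma-\epsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *If $\gamma=\infty$, then it is not approximable within ratio $2^{n^{1-\epsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Ratio $2^n$ is always achievable. Every image of an SJFCQ is consistent, so it suffices to output $1$ if $D$ entails $Q$, and $0$ otherwise. We prove the upper bounds in Section 5.1 and the lower bounds in Section 5.2.

### 5.1 Approximability Result

**Surrogates.** Let $R$ occur in $Q$, and let $J$ be a uniform repair of $D_R$. Call $F\subseteq D_R$ *invariant* if membership in $F$ depends only on the values of the active attributes. Such a set is a union of $X$-blocks for every unexposed determinant $X$.

A *surrogate with bounds $(c_1,c_2)$* is a random set $J^*\subseteq D_R$, not necessarily consistent, such that every invariant $F$ satisfies
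$$c_1\Pr[J^*\cap F\neq\emptyset]\ \le\ \Pr[J\cap F\ne\emptyset]\ \le\ c_2\Pr[J^*\cap F\ne\emptyset].$$
It is *tractable* if, for each $f\in D_R$, there is an FPRAS for $\Pr[f\in J^*]$, and we can sample $J^*$ conditioned on $f\in J^*$ within total variation distance $\delta$, in time polynomial in the input size and $1/\delta$.

**Proposition 1.** *If $\gamma_R<\infty$, then there is a tractable surrogate with explicit bounds such that $c_2/c_1=O(n^{\gamma_R})$. If $\gamma_R=0$, the bounds are $(1,1)$.*

We first derive the upper bounds of Theorem 2. A uniform repair of $D$ consists of independent uniform repairs of its relations. Replace these by independent surrogates, one relation at a time. Once the facts of all other relations are fixed, $Q$ holds iff the chosen $R$-facts meet a certain invariant set. Hence the probability $q^*$ that the surrogates entail $Q$ satisfies
$$C_1q^*\le q\le C_2q^*,\tag{2}$$
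where $C_i$ is the product of the bounds $c_i$ over the relations of $Q$.

There is an FPRAS for $q^*$ by the method of [9]. For each of the $r\le n^{|Q|}$ homomorphisms from $Q$ to $D$, let $E_i$ be the event that the surrogates contain its image. If $r=0$, output $0$. An image has one fact per relation, so we can estimate $\Pr[E_i]$ and sample conditioned on $E_i$. Choose $i$ proportionally to $\Pr[E_i]$, sample conditioned on $E_i$, and test whether $E_i$ is the first event that holds. The test succeeds with probability $q^*/\sum_i\Pr[E_i]\ge1/r$. Thus polynomially many trials suffice, with estimation and sampling errors of order $\epsilon/r$.

By (2), this is an FPRAS for $q$ when $\gamma=0$. For finite $\gamma$, multiplying a constant-accuracy estimate by $2C_2$ gives ratio $O(C_2/C_1)=O(n^\gamma)$.

It remains to prove Proposition 1, which we do in three cases.

**Exponent Zero.** If $\Sigma_R$ has an LHS chain, take $J^*=J$. This is tractable by Theorem 1, applied to $D_R$ and $D_R\setminus\mathsf{cf}[f]$.

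Otherwise no determinant is exposed, and we take $J^*=D_R$. Indeed, let $F$ be invariant and $f\in F$. Every repair contains a fact of $\mathsf{cf}[f]$, and $\mathsf{cf}[f]\subseteq F$.

**Two Equivalent Determinants.** Case (b) of Definition 1 rests on the following comparison. For edge weights $w_e$, write $w(M)=\prod_{e\in M}w_e$.

**Theorem 3.** *Let $G$ be a loopless multigraph with at most $n$ edges, where $n\ge1$, and with weights $w_e\ge1/2$. Draw a maximal matching $M$ with probability proportional to $w(M)$. Draw an arbitrary matching $M^*$ with probability proportional to $w(M^*)\,n^{|M^*|/2}$. For every edge $e$ and every non-isolated vertex $v$,*
$$\frac1{144\sqrt n}\le\frac{\Pr[e\in M]}{\Pr[e\in M^*]}\le144\sqrt n,\qquad \frac1{12\sqrt n}\le\frac{\Pr[M\text{ covers }v]}{\Pr[M^*\text{ covers }v]}\le25.$$

*Proof.* Put $\lambda=n^{-1/4}$. For an induced subgraph $H$, let $Z(H)$ be the total weight of its maximal matchings. Let $Z^*(H)$ be the total weight of all its matchings, with an extra factor $\lambda$ for each uncovered vertex. On $G$, these weights give the distribution of $M^*$. Define
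$$r(H,v)=\frac{Z(H)}{Z(H-v)},\qquad r^*(H,v)=\frac{Z^*(H)}{Z^*(H-v)}.$$

For each edge $e=vu$ of $H$, put $x_e=1/r(H-v,u)$ and $x^*_e=1/r^*(H-v,u)$. Splitting on the edge that covers $v$ gives
$$r(H,v)=p+\sum_{e\ni v} w_ex_e,\qquad r^*(H,v)=\lambda+\sum_{e\ni v} w_ex^*_e,$$
where $p$ is the probability that a weighted random maximal matching of $H-v$ covers all neighbors of $v$.

A maximal matching of $H-v$ that leaves $u$ uncovered is maximal in $H-v-u$. So $u$ is uncovered with probability at most $x_e$, and
$$p+\sum_{e\ni v} x_e\ge1.\tag{3}$$
In particular, $r(H,v)\ge1/2$ for all $H$ and $v$, and hence $x_e\le2$.

Call a vertex *heavy* if its degree in $G$ exceeds $\sqrt n$. If $H$ has $j$ heavy vertices, put
$$\beta(H)=6n^{1/4}\Big(1+\frac1{3\sqrt n}\Big)^j.$$
Since $j\le2\sqrt n$, we have $\beta(H)\le12n^{1/4}$. We prove, by induction on the number of vertices, that
$$r(H,v)+1\le\beta(H)\,r^*(H,v)\qquad\text{and}\qquad r^*(H,v)\le\beta(H)\,r(H,v).\tag{4}$$

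Write $r,r^*$ for these two ratios, and $\beta=\beta(H-v)$. The second inequality for $H-v$ gives $x_e\le\beta x_e^*$. As $\beta\lambda\ge6$, we obtain
$$r+1\le2+\sum_e w_ex_e\le\beta r^*.$$

The first inequality for $H-v$ gives $x_e^*/\beta\le x_e/(1+x_e)\le x_e-x_e^2/3$. Using $w_e\ge1/2$ and $\lambda/\beta\le1/(6\sqrt n)$, we get
$$\frac{r^*}{\beta}\ \le\ r+\frac1{6\sqrt n}-\Big(p+\frac16\sum_e x_e^2\Big).$$
If $v$ is heavy, the right-hand side is at most $r\,(1+\frac1{3\sqrt n})$, because $r\ge1/2$. If $v$ is not heavy, (3) and the Cauchy–Schwarz inequality give
$$p+\frac16\sum_e x_e^2\ \ge\ p+\frac{(1-p)^2}{6\sqrt n}\ \ge\ \frac1{6\sqrt n},$$
so the right-hand side is at most $r$. This proves (4).

For $e=vu$, we have $\Pr[e\in M]=w_e/\big(r(G,v)\,r(G-v,u)\big)$, and likewise for $M^*$. The claim for edges follows from (4).

For a vertex $v$ of $G$, put $s=\sum_e w_ex_e$ and $y=\lambda^{-1}\sum_e w_ex_e^*$. By (4), $y/(12\sqrt n)\le s\le12y$. Now $M^*$ covers $v$ with probability $y/(1+y)$, and $M$ covers $v$ with probability $s/r$. Since $\max(1/2,s)\le r\le1+s$,
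$$\frac1{12\sqrt n}\cdot\frac y{1+y}\ \le\ \frac s{1+s}\ \le\ \frac sr\ \le\ \min(1,24y)\ \le\ \frac{25y}{1+y}.\qquad∎$$

Now suppose that case (b) applies, with determinants $X,Y$ and common closure $T$, and that at least one determinant is exposed. As in [10], form the bipartite multigraph $G$ whose vertices are the $X$-blocks and the $Y$-blocks. Its edges are the $T$-blocks, each joining the two vertices that contain it.

Facts in different $T$-blocks conflict iff their edges share a vertex. A repair thus consists of a maximal matching and a repair of each of its edges. Give edge $e$ the weight $w_e=Z(e)\ge1$. Theorem 1 applies inside each edge, since $\Sigma_R-T$ has an LHS chain.

The surrogate $J^*$ draws $M^*$ as in Theorem 3, and then an independent uniform repair of each edge of $M^*$. We round $n$ up to a square to keep the weights rational.

To see that $J^*$ is tractable, let $G$ have sides of sizes $a$ and $b$. Let $P$ be the $a\times b$ matrix of the weights $w_e\sqrt n$, with parallel edges summed. Append $b$ all-ones rows to $[P\mid I_a]$. The permanent of the resulting matrix is $b!$ times the total weight of all matchings, and permanents of nonnegative matrices have an FPRAS [7]. Applying this to subgraphs gives the edge probabilities, and gives conditional samples by deciding one edge at a time [8].

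Theorem 3 concerns single edges and vertices, whereas we need the probability of meeting a set $F$. We pass from one to the other by varying the weights. Let $\theta_e$ be the fraction of repairs of $e$ that meet $F$, and let $\nu$ be the number of edges in which $J$ meets $F$. For $0\le\tau\le1/2$, let $Z_\tau$ and $\Pr_\tau$ refer to the weights $w_e(1-\tau\theta_e)$, which are at least $1/2$. Then $\mathbb E[(1-\tau)^\nu]=Z_\tau(G)/Z_0(G)$. Differentiating the logarithm gives
$$I:=-\ln\mathbb E[2^{-\nu}]=\int_0^{1/2}\sum_e\frac{\theta_e}{1-\tau\theta_e}\Pr\nolimits_\tau[e\in M]\,d\tau.$$
Since $\frac12\Pr[\nu\ge1]\le1-e^{-I}\le\Pr[\nu\ge1]$, we have
$$\tfrac12\min(1,I)\ \le\ \Pr[J\cap F\ne\emptyset]\ \le\ 2\min(1,I).$$
The same formulas hold for $J^*$, with $M^*$ and a corresponding integral $I^*$. Hence, if $c_1I^*\le I\le c_2I^*$ with $c_1\le1\le c_2$, the surrogate has bounds $(c_1/4,4c_2)$.

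If both determinants are exposed, the edge estimate of Theorem 3 gives $c_2/c_1=O(n)$. If only $X$ is exposed, then $F$ is a union of $Y$-blocks $v$, and the integrand is $(1-\tau)^{-1}\sum_v\Pr_\tau[M\text{ covers }v]$. The vertex estimate then gives $c_2/c_1=O(\sqrt n)$, as required.

**Full Determinants.** In the remaining case, all exposed determinants fall under (c) or (d), and are therefore full.

Facts in one $U$-block do not conflict with each other and have the same conflicts. So a repair contains all or none of them, and we may keep one fact per $U$-block. We replace $F$ by the representatives of the $U$-blocks that it meets. It is still a union of $X$-blocks for every unexposed $X$. For a full determinant $X$, the $X$-block $B_X(f)$ of a fact $f$ is now a clique. Put
$$p_f=\prod_{X\text{ exposed}}\frac1{|B_X(f)|},\qquad\mu=\sum_{f\in F}p_f,\qquad q_F=\Pr[J\cap F\ne\emptyset].$$

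**Lemma 3.** *We have $q_F\ge p_f/2$ for each $f\in F$. If all $k$ determinants are full, then $q_F\ge\min(1,\mu)/(k^2+1)$.*

*Proof.* Fix $f\in F$. For a repair $J$ that avoids $F$, let $K=J\cap\mathsf{cf}(f)$. Each fact of $K$ shares a block with $f$ for some determinant, which must be exposed because $J$ avoids $F$. These blocks are cliques and $f\notin J$, so there are at most $1/p_f$ possibilities for $K$.

Extend $(J\setminus K)\cup\{f\}$ to a repair $J_f$. By maximality of $J$, every fact of $J_f\setminus J$ conflicts with a fact of $K$. Thus $J$ consists of $K$ and the facts of $J_f$ that conflict with no fact of $K$. The map $J\mapsto J_f$ is therefore at most $(1/p_f)$-to-one. Hence $q_F\ge(1-q_F)p_f$, which gives the first claim.

If all determinants are full, then $|K|\le k$, and the conflicts of each fact are covered by $k$ cliques. So $|J_f\cap F|\le|J_f\setminus J|\le k^2$, and a given repair arises as $J_f$ for at most $k^2$ facts $f$. Summing over $f$ gives $k^2q_F\ge(1-q_F)\mu$, and the second claim follows. ∎

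If some determinant is not full, then every exposed determinant has exponent $1$. By Lemma 3, $q_F\ge n^{-\gamma_R}/2$ for nonempty $F$. So $J^*=D_R$ is the desired surrogate. Otherwise, we also need an upper bound.

**Lemma 4.** *If all $k$ determinants are full, then $\Pr[f\in J]\le2^kn^{\gamma_R}p_f$.*

*Proof.* Let $X$ fall under (c), and let $B$ be an $X$-block of size $b$ in some $D'\subseteq D_R$. For $g\in B$ and a determinant $Y\ne X$, let $d_Y(g)$ be the size of the $Y$-block of $g$ in $D'$. Since $X\cup Y=U$, distinct facts of $B$ lie in distinct $Y$-blocks. Hence $\sum_{g\in B}d_Y(g)\le n$.

We get $D'\setminus\mathsf{cf}[g]$ from $D'\setminus B$ by deleting, for each $Y\ne X$, a clique of size at most $d_Y(g)-1$. By (1), and by the inequality of arithmetic and geometric means applied twice,
$$\frac{Z(D')}{Z(D'\setminus B)}\ \ge\ \sum_{g\in B}\prod_{Y\ne X}\frac1{d_Y(g)}\ \ge\ b\,(b/n)^{k-1}.$$
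The left-hand side is also at least $1$. Taking a $k$-th root shows that it is at least $\max(1,b/n^{1-1/k})\ge(b+1)/(2n^{\gamma(X)})$. The last bound holds for $B=\emptyset$ as well.

Now $\Pr[f\in J]=Z(D_R\setminus\mathsf{cf}[f])/Z(D_R)$. Delete the blocks $B_X(f)$ of the exposed determinants of type (c) one after another. They share only $f$, so each deletion divides $Z$ by at least $|B_X(f)|/(2n^{\gamma(X)})$. Deleting the rest of $\mathsf{cf}[f]$ does not increase $Z$. Since $|B_X(f)|\le n^{\gamma(X)}$ for determinants of type (d), the claim follows. ∎

Lemmas 3 and 4 and the union bound give
$$\frac{\min(1,\mu)}{k^2+1}\ \le\ q_F\ \le\ 2^kn^{\gamma_R}\min(1,\mu).$$
Let $J^*$ contain the $U$-block of each representative $f$ independently with probability $p_f$. It is tractable, and meets $F$ with probability between $\min(1,\mu)/2$ and $\min(1,\mu)$. This completes the proof of Proposition 1.

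### 5.2 Inapproximability Result

The proof has three steps. We first build a bipartite graph in which the effect of deleting a vertex on the number of maximal matchings is hard to predict. We then turn this graph into a gadget for each kind of determinant. Finally, we attach the gadgets to the query.

**A Promise Problem.** Consider CNF formulas $\varphi$ with $t$ clauses, repetitions allowed, and a distinguished variable $x_0$. Each clause has at most three literals, which are either all positive or all negative. Let $\mathrm{opt}_1$ and $\mathrm{opt}_0$ be the largest numbers of clauses satisfiable with $x_0$ true and with $x_0$ false. Call $\varphi$ *positive* if $\mathrm{opt}_1\ge\mathrm{opt}_0+\eta t$, and *negative* if $\mathrm{opt}_0\ge\mathrm{opt}_1+\eta t$. Negating all literals exchanges the two kinds. The next lemma is proved in the appendix.

**Lemma 5.** *For some constant $\eta>0$, it is NP-hard to distinguish positive from negative formulas.*

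The integer parameters $L,N$ below are at most $t^C$, for a constant $C$ chosen at the end. We assume that $t$ is sufficiently large, since small instances can be solved directly. We write $a\lesssim b$ for $a\le t^cb$, where the constant $c$ may depend on $\Sigma,Q,\epsilon$, but **not on $C$**.

**From Formulas to Graphs.** For a graph $H$, let $Z(H)$ be its number of maximal matchings.

**Lemma 6.** *Given $\varphi$ and $L$, we can construct in polynomial time a simple bipartite graph $H$ with $\lesssim L^2$ edges and $L$ vertices on one side, called ports, such that every port $u$ satisfies*
$$\frac{Z(H)}{Z(H-u)}\le4t\ \text{ if $\varphi$ is positive},\qquad\frac{Z(H)}{Z(H-u)}\ge L\ \text{ if $\varphi$ is negative}.$$

*Proof.* Put $m=(8t)^{\lceil1/\eta\rceil}$ and $d=2tmL$. For each variable $x$, take a copy of $K_{d,d}$ with a positive and a negative side. For each clause, take a vertex with a pendant leaf. For each variable $x$ of the clause, join this vertex to $m$ vertices in the copy of $x$, on the side given by the sign of the clause. Use disjoint sets of vertices for different clauses.

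The graph is bipartite, with the positive sides, the negative clauses and the leaves of positive clauses in one class. It has $O(td^2)$ edges. The ports are $L$ vertices on the positive side of $x_0$ that are adjacent to no clause.

Because of the leaves, a maximal matching covers every clause vertex. Its *profile* records, for each clause, whether it is matched to its leaf or into the copy of a variable, and which one. There are at most $4^t$ profiles. Let $a_x$ and $b_x$ be the numbers of positive and negative clauses matched into the copy of $x$.

Once the clause vertices are matched, it remains to choose a maximal matching in what is left of each copy. The graph $K_{i,j}$ has $\max(i,j)!/|i-j|!$ maximal matchings. So a profile is realized by exactly
$$\prod_x m^{a_x+b_x}\,\frac{(d-\min(a_x,b_x))!}{|a_x-b_x|!}\tag{5}$$
maximal matchings.

Let $P=\prod_xd!$. Since $d-t\ge m$, the number (5) is at most $P\,m^{\sum_x\max(a_x,b_x)}$. The assignment that makes $x$ true iff $a_x\ge b_x$ satisfies at least $\sum_x\max(a_x,b_x)$ clauses. Write $a=a_{x_0}$ and $b=b_{x_0}$. It follows that at most $4^tPm^{\mathrm{opt}_1}$ maximal matchings have $a\ge b$, and at most $4^tPm^{\mathrm{opt}_0}$ have $a<b$.

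Conversely, take an optimal assignment. Send each satisfied clause to a variable that satisfies it, and every other clause to its leaf. Then $\min(a_x,b_x)=0$ for all $x$, so
$$Z(H)\ge P\,m^{\max(\mathrm{opt}_0,\mathrm{opt}_1)}/t!.$$
We have $m^{\eta t}\ge2^t4^tt!$. Hence, with probability at least $1-2^{-t}$, a uniform maximal matching has $a\ge b$ if $\varphi$ is positive, and $a<b$ if $\varphi$ is negative.

Deleting a port multiplies (5) by
$$\frac1{a-b+1}\in\Big[\frac1{t+1},1\Big]\ \text{ if }a\ge b,\qquad\frac{b-a}{d-a}\le\frac td\ \text{ if }a<b.$$
The quotient $Z(H-u)/Z(H)$ is the expectation of this factor. For positive $\varphi$, it is at least $(1-2^{-t})/(t+1)\ge1/(4t)$. For negative $\varphi$, it is at most $t/d+2^{-t}\le2t/d\le1/L$, as $d\le2^t$ for large $t$. ∎

**Gadgets.** Let $X$ be a determinant of $R$. An *$X$-gadget* is a set $\Gamma$ of $R$-facts in which a special constant $\bullet$ occurs only at attributes of $X$. Its *root* $B$ is the set of facts that have $\bullet$ on all of $X$. Its *ratio* is
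$$\rho(\Gamma)=Z(\Gamma)/Z(\Gamma\setminus B)\ge1.$$

To *attach* $\Gamma$ to a fact $g$ of a database, replace $\bullet$ at each attribute $A$ by $g[A]$, rename every other pair (attribute, constant) to a fresh constant of its own, and add the resulting facts. Conflicts inside $\Gamma$ do not change. A new fact agrees with an old one only within $X$. They therefore conflict iff the new fact is in the root and the old fact is in the $X$-block of $g$.

We attach at most one $X$-gadget to each $X$-block, so different attached gadgets never conflict. Attaching $Y$-gadgets with $Y\ne X$ to an $X$-gadget yields an $X$-gadget with the same root.

We use three building blocks.

- *Encodings* (as in [11]). Let $V_1,V_2$ be open with a closed intersection. For each edge $e=uv$ of a simple bipartite graph, with $u$ on the left, take the fact with $\bullet$ on $V_1\cap V_2$, $u$ on $V_1\setminus V_2$, $v$ on $V_2\setminus V_1$, and $e$ elsewhere. Two such facts agree exactly on $V_1$ or on $V_2$ if their edges meet, and exactly on $V_1\cap V_2$ otherwise. So the repairs of this *$(V_1,V_2)$-encoding* are the maximal matchings.
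- *Bundles.* Let $S\supseteq X$ miss some attribute of $R$. A *bundle on $S$* consists of facts $g_1,\dots,g_m$, where $g_i$ has $\bullet$ on $X$, a common constant $\circ$ on $S\setminus X$, and $i$ elsewhere. It is a clique if $S$ is open.
- *Windmills.* Let $W\supseteq X$ be closed and $V$ open, with $W\cap V$ closed. A *$(W,V)$-windmill* consists of a bundle $g_1,\dots,g_m$ on $W$ and facts $g'_1,\dots,g'_m$, where $g_i'$ equals $g_i$ on $V$ and has a new constant $i'$ elsewhere. Facts with different indices agree exactly on $W$ or on $W\cap V$. So the only conflicts are the $m$ pairs $\{g_i,g_i'\}$.

If the root $B$ of a gadget is a clique, then (1) gives
$$\sigma\le\rho(\Gamma)\le1+\sigma,\qquad\text{where }\ \sigma=\sum_{g\in B}\frac{Z(\Gamma\setminus\mathsf{cf}[g])}{Z(\Gamma\setminus B)}.\tag{6}$$

**Switches.** An *$X$-switch with bounds $(\ell,h)$* is an $X$-gadget, computed in polynomial time from $\varphi$ together with $\ell$ and $h$, whose ratio is at most $\ell$ for one kind of formula and at least $h$ for the other. We say that it is *low* or *high*, respectively. By negating all literals, we can choose which kind makes it low. Switches attached in the same construction are always chosen to be low together.

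If $R$ has another determinant $Y$, take the $(X,Y)$-encoding of the graph of Lemma 6, with the ports on the left and one port named $\bullet$. This *basic $X$-switch* has bounds $(4t,L)$ and size $\lesssim L^2$.

Say that $X$ *attains* $a$ if, for every $N$, there is an $X$-switch of size $\lesssim N$ with $\ell\lesssim1$ and $h\gtrsim N^a$.

**Lemma 7.** *If $0<\gamma(X)<\infty$, then $X$ attains values arbitrarily close to $\gamma(X)$.*

*Proof.* When $k\ge2$, the basic switch shows that every determinant attains $1/2$. This settles type (b).

*Type (c).* Put $L=\lceil N^{1/k}\rceil$, and take a bundle of $L^{k-1}$ facts on $X$. For each determinant $Y\ne X$, add the $(X,Y)$-encoding of $L^{k-2}$ disjoint copies of the graph of Lemma 6. Put the ports on the right and name them $1,\dots,L^{k-1}$. All other vertices and edges get new names. The size is $\lesssim L^k$, and the root is the bundle.

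A fact of the encoding for $Y$ agrees with $g_i$ exactly on $Y$ if its edge is incident to port $i$, and exactly on $X\cap Y$ otherwise. Facts of the encodings for $Y$ and $Y'\ne Y$ agree only within $Y\cap Y'$, so they do not conflict. Hence each term of $\sigma$ in (6) is a product of $k-1$ quotients $Z(H-u)/Z(H)$. The bounds are $\big(2,(L/4t)^{k-1}\big)$, and $X$ attains $1-1/k$.

*Type (d), where some determinant $Y$ is not full.* Then $X\not\subseteq Y^+$. Lemma 8 below, whose proof uses only basic switches, provides a $Y$-switch of size $\lesssim1$ with bounds $(3,2^t)$. Take a bundle of $N$ facts on $X$. They lie in distinct $Y$-blocks, and we attach a copy of this switch to each. If its ratio is $\rho_Y$, then $\sigma=N/\rho_Y$. Since $N\le2^t$, the bounds are $(2,N/3)$, and $X$ attains $1$.

*Type (d), where all determinants are full.* Here $k\ge3$: Lemma 2(2) excludes $k=1$, and $k=2$ would fall under (b). As (c) fails, some determinant $Y\ne X$ has $X\cup Y\ne U$. So $X\cup Y$ is open. Let $Y'$ be a third determinant.

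Suppose that $Y$ attains $a<1$, and put $a'=(2a+1)/3$. Take a bundle of $\lceil N^{a'}\rceil$ facts on $X\cup Y$. To its single $Y$-block, attach a $Y$-switch of size $\lesssim N$ with $\ell\lesssim1$ and $h\gtrsim N^a$. To each of its $Y'$-blocks, attach a basic $Y'$-switch with $L=\lceil N^{(1-a')/2}\rceil$. The total size is $\lesssim N$. If the two kinds of switch have ratios $\rho_Y$ and $\rho_{Y'}$, then
$$\sigma=\lceil N^{a'}\rceil/(\rho_Y\rho_{Y'}).$$
If they are low, then $\sigma\gtrsim N^{a'}$. If they are high, then $\sigma\lesssim1$, because $a+(1-a')/2=a'$. So $X$ attains $a'$.

The argument is symmetric in $X$ and $Y$, and $1-a'=\frac23(1-a)$. Starting from $a=1/2$, a constant number of rounds brings $a$ as close to $1$ as desired. ∎

**Lemma 8.** *Let $X,Y$ be determinants with $Y\not\subseteq X^+$. For every $N$, there is an $X$-switch of size $\lesssim N$ with bounds $(3^N,2^{tN})$.*

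*Proof.* The set $X^+\cap Y$ is a proper subset of $Y$, and hence closed. Take an $(X^+,Y)$-windmill with $m=5t^2N$ pairs. Its root is $\{g_1,\dots,g_m\}$, and its $Y$-blocks are the pairs. Attach to each pair a basic $Y$-switch with bounds $(4t,5t^2)$. The result consists of $m$ parts with no conflicts between them.

Suppose that the attached switch has $z$ repairs, that $z_1$ of them meet its root, and that it has $z_0$ repairs once its root is deleted. Then $z-z_0\le z_1\le z$. A part has $2z_0+z_1$ repairs, and $z_0+z_1$ after $g_i$ is deleted. With $\rho_Y=z/z_0$, the new gadget thus has ratio between
$$\Big(1+\frac1{\rho_Y+1}\Big)^m\quad\text{and}\quad\Big(1+\frac1{\rho_Y}\Big)^m.$$
This is at most $3^N$ if $\rho_Y\ge5t^2$, and at least $2^{tN}$ if $\rho_Y\le4t$. ∎

**Lemma 9.** *If $\gamma(X)=\infty$, then at least one of the following holds.*

1. *For every $N$, there is an $X$-switch of size $\lesssim N$ with $h/\ell\ge2^N$.*
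2. *There are open sets $V_1,V_2\supseteq X$ with a closed intersection.*

*Proof.* By Lemma 8, we may assume that $X^+$ contains every determinant. Since $X$ is not full, Lemma 2(3) provides a $(W,V)$-windmill with any number $m\ge1$ of pairs. Attach to $g_1$ gadgets for distinct determinants $Y\ne X$, and let $\pi$ be the product of their ratios. We claim that the resulting $X$-gadget has a ratio $\rho$ with
$$2^m/(4\pi)\ \le\ \rho\ \le\ 2+2^m/\pi.\tag{7}$$

Each such $Y$ lies in $W$. So the $Y$-block of $g_1$ contains every $g_i$, and either all or none of the $g_i'$. Let $z$ be the number of repairs of the union of the attached gadgets. A repair that contains some $g_i$ avoids all attached roots, so there are exactly $(2^m-1)z/\pi$ such repairs.

After deleting all $g_i$, the facts $g_i'$ have identical conflicts. A repair then contains all or none of them, so at most $2z$ repairs remain. Consequently, at most $2z$ repairs of the gadget contain no $g_i$, and deleting its root leaves between $z$ and $2z$ repairs. This proves (7). We now distinguish three cases.

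*Some determinant $Y$ has $X\not\subseteq Y^+$.* Use the $Y$-switch of Lemma 8 and $m=tN$. By (7), the bounds are $\big(3,\,2^{tN}/(4\cdot3^N)\big)$, which gives item 1.

*All determinants have the same closure, and $k\ge3$.* Then (7) is available for every determinant. Apply it to one basic switch with $L=2^m$, the least power of two that is at least $2^{11}t$. This gives every determinant a switch with bounds $(3,2^7)$ and size at most $s_0\lesssim1$.

Suppose that every determinant has a switch with bounds $(3,h_j)$, where $h_j=2^{2^j+6}$, and size at most $s_j$. Apply (7) to the switches of two other determinants, with $2^m=h_j^2$. The new bounds are $(3,h_j^2/36)$, and $h_j^2/36\ge h_{j+1}$. The sizes satisfy $s_{j+1}\le2s_j+4(2^j+6)$, so $s_j=O(2^j(s_0+j))$. Taking $j=\lceil\log_2N\rceil$ gives item 1.

*All determinants have the same closure, and $k\le2$.* Neither (a) nor (b) applies. So item 2 follows from Lemma 2(2) if $k=1$, and from Lemma 2(1) if $k=2$. ∎

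**From Gadgets to Queries.** Let $D_Q$ be obtained from $Q$ by replacing its variables with distinct fresh constants, and let $f_R$ be its $R$-fact.

**Lemma 10.** *Obtain $D$ from $D_Q$ by attaching to each $f_R$ at most one gadget for each exposed determinant of $R$. Let $\pi$ be the product of all their ratios. A repair of $D$ entails $Q$ iff it contains $D_Q$, and the relative frequency of $Q$ lies in $[2^{-|Q|}/\pi,\,1/\pi]$.*

*Proof.* A fact of an attached $X$-gadget has a fresh constant at an active attribute outside $X$. This constant occurs neither in $Q$ nor in any other column of $D$. It can therefore match neither a constant nor a repeated variable, as $Q$ is self-join-free. Thus every homomorphism from $Q$ to $D$ has image $D_Q$.

Let $\pi_R$ be the product of the ratios of the gadgets at $f_R$, and let $z=Z(D_R\setminus\{f_R\})$. Exactly $z/\pi_R$ repairs of $D_R$ contain $f_R$, and $z\le Z(D_R)\le2z$. Multiplying over $R$ gives the claim. ∎

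We can now prove the lower bounds of Theorem 2. We may assume that $\epsilon<\min(1,\gamma)$, and we take $N=t^C$.

Suppose that $0<\gamma<\infty$. Attach a switch from Lemma 7 for every exposed determinant of positive exponent, so that the attained values sum to at least $\gamma-\epsilon/2$. The database has $n\lesssim N$ facts. The relative frequency is $\gtrsim1$ if the switches are low, and $\lesssim N^{-\gamma+\epsilon/2}$ if they are high. An algorithm with ratio $n^{\gamma-\epsilon}$ thus outputs a value $\gtrsim1$ in the first case and $\lesssim N^{-\epsilon/2}$ in the second. For large $C$, these ranges are disjoint, and Lemma 5 gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

Suppose that some exposed $X$ has $\gamma(X)=\infty$. For large $C$, the bound $n\lesssim N$ implies $n^{1-\epsilon}\le N/4$. Under item 1 of Lemma 9, the two ranges for the relative frequency are a factor $2^{N-|Q|}$ apart, so ratio $2^{n^{1-\epsilon}}$ distinguishes them.

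Under item 2, take the $(V_1,V_2)$-encoding of a graph, and rename $\bullet$ to $\circ$ outside $X$. This is an $X$-gadget that equals its root, so its ratio is the number of maximal matchings. Let $H$ and $u$ come from Lemma 6 with $L=8t$. Run the algorithm once for $N$ disjoint copies of $H$, and once for $N$ disjoint copies of $H-u$. By Lemma 10, this determines $(Z(H)/Z(H-u))^N$ up to a factor $2^{|Q|+N/4}$ in either direction. That number is at most $(4t)^N$ or at least $(8t)^N$, according to the kind of $\varphi$. Again $\mathrm{NP}\subseteq\mathrm{BPP}$, and Theorem 2 follows. ∎

## 6 Exact Computation

The exponent also answers Question 2. Let $\Sigma^\circ$ be the union of those sets $\Sigma_R$ that have an LHS chain. Hardness refers to polynomial-time Turing reductions.

**Theorem 4.** *Let $\Sigma$ be a set of FDs and $Q$ an SJFCQ.*

1. *If $\gamma(\Sigma,Q)=0$, then $\mathsf{RelFreq}(\Sigma,Q)$ and $\mathsf{RelFreq}(\Sigma^\circ,Q)$ are the same function.*
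2. *If $\gamma(\Sigma,Q)>0$, then $\mathsf{RelFreq}(\Sigma,Q)$ is ♯P-hard.*

*Consequently, $\mathsf{RelFreq}(\Sigma,Q)$ is in FP or is ♯P-hard, and which case holds is decidable in polynomial time.*

*Proof.* For item 1, the surrogates for exponent zero are exactly the uniform repairs under $\Sigma^\circ$. So the claim is (2) with $C_1=C_2=1$.

For item 2, we reduce from counting the maximal matchings of a bipartite graph $H$, which is ♯P-complete [16]. Let $X$ be an exposed determinant of a relation $R$ whose FDs have no LHS chain.

Suppose that $X$ is the only determinant. By Lemma 2(2), we can encode $H$ as an $X$-gadget that equals its root, as at the end of Section 5.2. Attach it to $f_R$. By Lemma 10, the relative frequency is $1/(1+Z(H))$ whenever $H$ has an edge.

Otherwise, let $Y$ be another determinant. Choose a vertex $u$ of $H$, and name the sides so that $u$ is on the right. Add a left vertex $\bullet$ adjacent only to $u$, and attach the $(X,Y)$-encoding to $f_R$. Every repair contains exactly one of $f_R$ and the new edge. So the relative frequency is $Z(H)/(Z(H)+Z(H-u))$, which determines $Z(H)/Z(H-u)$. Deleting the vertices one by one and multiplying these quotients gives $Z(H)$.

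The last statement follows from Theorem 1(2) and Lemma 1. ∎

## 7 Conclusions and Future Work

For arbitrary FDs and self-join-free CQs, we have determined how well the relative frequency can be approximated, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and up to an arbitrarily small change in the power of $n$. Between an FPRAS and nearly exponential error lie infinitely many polynomial levels. The same exponent extends the dichotomy for exact computation to all FDs. Two questions remain open:

1. What are the optimal ratios for CQs with self-joins? Our replacement of one relation at a time needs each relation name to occur once.
2. Can the gap between $O(n^\gamma)$ and $n^{\gamma-\epsilon}$ be narrowed to polylogarithmic factors under a stronger complexity assumption?

## Appendix

### A.1 Proof of Lemma 1

The left-hand side of a nontrivial FD is open, and every open set contains the left-hand side of a nontrivial FD of $\Sigma_R$. So the determinants are the minimal such left-hand sides.

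An attribute $A$ is irrelevant iff $\Sigma_R$ is equivalent to $\Sigma_R-\{A\}$, because $S$ is closed under the latter iff $S\cup\{A\}$ is closed under the former. Closures and equivalence are computable in polynomial time, and so is the existence of an LHS chain [11]. These are all the tests in Definitions 1 and 2. ∎

### A.2 Proof of Lemma 2

*Item 1.* A set $S$ is open under $\Sigma_R-T$ iff $S\cup T$ is open under $\Sigma_R$. So it suffices to treat $T=\emptyset$.

Suppose that any two open sets have an open intersection. Let $X_1$ be the least open set, and let $X_{i+1}$ be the least open superset of $X_i^+$, for as long as these exist. The FDs $X_i\to X_i^+$ follow from $\Sigma_R$, and their left-hand sides form a chain. Given an open set $S$, take the largest $i$ with $X_i\subseteq S$. Then $X_i^+\not\subseteq S$, since otherwise $X_{i+1}$ would exist and lie in $S$. So these FDs have the same open sets as $\Sigma_R$, and $\Sigma_R$ has an LHS chain.

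*Item 2.* Apply item 1 with $T=\emptyset$. Both open sets contain $X$, so their closed intersection contains $X^+$.

*Item 3.* Let $W$ be a maximal closed set with $X\subseteq W\subsetneq U$, and let $A\in U\setminus W$. If $W\cup\{A\}\ne U$, then $V=W\cup\{A\}$ is open, and we are done.

Otherwise, since $A$ is relevant, there is $S\subseteq W$ such that exactly one of $S$ and $S\cup\{A\}$ is closed. If $S\cup\{A\}$ were closed, so would be $S=(S\cup\{A\})\cap W$. Hence $V=S\cup\{A\}$ is open, and $W\cap V=S$ is closed. ∎

### A.3 Proof of Lemma 5

By [2, 13], there are constants $\Delta$ and $\eta_0>0$ for which the following is NP-hard. Given a graph $(V,E)$ of maximum degree at most $\Delta$ and an integer $0\le a\le|V|$, distinguish whether its independence number $\alpha$ is at least $a+\eta_0|V|$ or at most $a-\eta_0|V|$.

Take the clause $x_0\vee x_u\vee x_v$ for each edge $uv$, the clause $\neg x_v$ for each vertex $v$, and $|V|-a$ copies of $\neg x_0$. Clearly $\mathrm{opt}_1=|E|+|V|$.

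When $x_0$ is false, we can satisfy a falsified edge clause at the cost of one unit clause. So some optimal assignment satisfies all edge clauses, and its false vertex variables form a maximum independent set. Thus $\mathrm{opt}_0=|E|+\alpha+|V|-a$, and $\mathrm{opt}_0-\mathrm{opt}_1=\alpha-a$. Since $t\le(\Delta+2)|V|$, the claim holds with $\eta=\eta_0/(\Delta+2)$. ∎
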